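# Minimizing Multileaf Setup Time under a Beam-On Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator delivers a radiation dose by writing an integer intensity matrix as a weighted sum of 0-1 matrices whose 1's are consecutive in each row. The number of terms is the multileaf setup time, and the sum of the weights is the beam-on time. For matrices with many rows, the published approximation ratios for the setup time are logarithmic in the intensities. We consider the unconstrained collimator and give a deterministic polynomial time algorithm that accepts any feasible budget on the beam-on time and never exceeds it. If $k$ is the least setup time within the budget and $h$ is the largest intensity, the approximation ratio is $O(1+\log h/\log 2k)$. This is a constant, for any number of rows, whenever $h$ is polynomial in $k$. The same guarantee holds for every nonnegative linear combination of the two times. The proof shows that in this range a small linear program determines the setup time up to a constant factor. For unrestricted $h$ we also obtain the ratio $O(k^3\log^2 2k)$.

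## 1 Introduction

In intensity modulated radiation therapy, the dose prescribed for one direction of the beam is an $m\times n$ *intensity matrix* $\mathcal I$ of nonnegative integers. The beam is shaped by a *multileaf collimator*, which has two metal leaves for each row. One leaf enters from each side, so the exposed part of a row is an interval, possibly empty. A position of the leaves is thus a *shape matrix*: a 0-1 matrix whose 1's are consecutive in every row. We assume throughout that the collimator is *unconstrained*, meaning that every shape matrix may be used.

A *plan* is a decomposition $\mathcal I=\sum_{t=1}^k w_tS_t$ into shape matrices with positive integer weights. Its *beam-on time* is $\sum_t w_t$, and its *(multileaf) setup time* is $k$. The length of a treatment is a linear combination of the two. The minimum beam-on time $B^*$ is easy to compute. For an integer budget $B\ge B^*$, let $Opt(B)$ be the least setup time of a plan with beam-on time at most $B$. The case $B=\infty$ is pure setup minimization. The case $B=B^*$ asks for the fewest setups among the plans of minimum beam-on time.

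Bansal, Coppersmith and Schieber [2] studied the *leaf* setup time, for which each row is a separate problem. They asked what can be done for the multileaf setup time, and for a combination of setup and beam-on times. Combinatorially, the new difficulty is that all rows must use the same weights. Each row may have a short decomposition of its own while no small multiset of weights serves all of them.

**Results.** Let $h$ be the largest entry of $\mathcal I$. Given any budget $B\ge B^*$, we find in deterministic polynomial time a plan with beam-on time at most $B$ and setup time

$$O\Big(k\Big(1+\frac{\log h}{\log 2k}\Big)\Big),\qquad\text{where } k=Opt(B).$$

The ratio is constant when $h$ is polynomial in $k$. This holds, for example, if the entries are polynomial in $n$ and some row changes value $n^{\Omega(1)}$ times. The hard instances of [2] are of this kind, so in this range there is no approximation scheme unless P=NP. The same ratio holds for every nonnegative linear combination of the two times, with $k$ the setup time of an optimal plan. Our constants are large, and we have not tried to optimize them.

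The algorithm rests on a relation between the setup time and a linear program that records only how many weights of each order of magnitude are available. When $h$ is polynomial in $k$, the two agree up to a constant factor.

We prove three further results for unrestricted $h$. A second algorithm has ratio $O(k^3\log^2 2k)$ for every budget. For pure setup minimization, a constant ratio is possible on every matrix if each entry may be underdosed by $h/k^{\gamma}$, for any fixed $\gamma$. Finally, if the entries are independently perturbed by uniform noise of magnitude $h^{\Omega(1)}$, then with high probability the ratio is constant for every budget.

**Prior work.** Setup minimization is strongly NP-hard for one row [1]. In [2] the single row problem is shown to be APX-hard and is approximated within $24/13$. For full matrices, Luan, Saia and Young [11] gave the ratios $1+\log h$ and $2(1+\log D)$, up to rounding, where $D$ is the largest step in a row. Biedl et al. [3] improved the leading constants. Our bound also holds with $D$ in place of $h$, since $h\le 2kD$. An example in [3] needs many weights at every order of magnitude, and our linear program generalizes that lower bound. For $B=B^*$ there are heuristics [1, 6] and a polynomial algorithm for fixed $h$ [8]. We know of no published ratio for this case beyond the elementary $O(m)$.

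One step of our algorithm is an instance of the minimum common integer partition problem [5], for which the ratio in [10] is linear in the number of multisets. Wang [14] gives approximation schemes for entropy versions of that problem, but they do not cover the number of parts. We use the canonical decompositions and the Cartesian tree decomposition of [2], the sweep of Bortfeld et al. [4], and the idea of splitting weights into digits from [3, 11].

Section 2 defines the linear program and proves that it is a lower bound. Section 3 rounds it for a single row. Section 4 makes the rows share their weights and derives the approximation results. Section 5 lists open problems. The proofs for unrestricted $h$ are in the Appendix.

## 2 Setup time and scale assignment

Logarithms are to base 2, and $\mathcal I$ is not the zero matrix. Consider a row $A=(a_1,\dots,a_n)$. Put $a_0=a_{n+1}=0$ and $\Delta_j=a_j-a_{j-1}$. As in [2], $j$ is an *uptick* if $\Delta_j>0$ and a *downtick* if $\Delta_j<0$. In both cases it is a *tick* of *size* $|\Delta_j|$. Let $c(A)$ be the total size of the upticks, and let $z\ge2$ be the largest number of ticks in a row of $\mathcal I$.

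The *interval vector* $(\ell,r,b)$ has the value $b$ in positions $\ell,\dots,r-1$ and 0 elsewhere. It *begins* at $\ell$, *ends* at $r$ and has *height* $b$. A *decomposition* of $A$ is a multiset of interval vectors that sum to $A$. If $b_j$ and $e_j$ are the total heights beginning and ending at $j$, then $b_j-e_j=\Delta_j$. Hence the total height is

$$c(A)+\sum_j\min(b_j,e_j).\tag{1}$$

A decomposition is *canonical* if all its vectors begin at upticks and end at downticks. Its total height is then $c(A)$. Every tick is an endpoint of some vector, so $z\le 2\,Opt(B)$.

A *slab* of $A$ is an interval of positions $[\ell,r)$ whose smallest entry $\beta$ exceeds $\alpha=\max(a_{\ell-1},a_r)$. Its *top* is $\beta$ and its *thickness* is $\beta-\alpha$. It is a maximal run of $\{j:a_j\ge t\}$ exactly when $\alpha<t\le\beta$. Thus the vectors $(\ell,r,\beta-\alpha)$ form a decomposition of total height $c(A)$. This is the Cartesian tree decomposition of [2]. Cutting it into unit heights gives the known formula $B^*=\max_A c(A)$.

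The *scale* of a positive integer $w$ is $\sigma(w)=\lfloor\log w\rfloor$. The scale of a tick or an interval vector is that of its size or height. Let $L=\sigma(h)$. The *items* of a row are its ticks and its slabs, and we assign them to scales under two rules.

- A tick $j$ may be assigned to its own scale at price 0, or to a larger scale $s\le L$ at price $2^s$.
- A slab of thickness $\theta$ and top $\beta$ may be assigned to any scale in $[\sigma(\theta),\sigma(\beta)]$ at price 0.

The first rule reflects that a small tick can be produced by ending one tall vector and beginning another, which wastes beam-on time. The second reflects that two low entries, however far apart, can be made different only by low vectors.

Let $\Lambda(B)$ be the value of the following linear program. It has variables $x_0,\dots,x_L$ and a variable $f_{v,s}\ge0$ for each item $v$ and each scale $s$ allowed for it.

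$$\begin{aligned}
\min\ \sum_s x_s\qquad&\text{subject to}\\
\sum_s f_{v,s}&=1&&\text{for every item }v,\\
\sum_{v\text{ in }A}f_{v,s}&\le x_s&&\text{for every row }A\text{ and scale }s,\\
\sum_{v\text{ in }A}\sum_s \mathrm{price}(v,s)\,f_{v,s}&\le B-c(A)&&\text{for every row }A.
\end{aligned}$$

The program is feasible and has polynomial size, and $\Lambda(B)\ge z$.

**Theorem 1** *For every $B\ge B^*$ we have $\Lambda(B)\le 36\,Opt(B)$. Conversely, a plan with beam-on time at most $B$ and setup time $O(\Lambda(B)+z\log h/\log z)$ can be found in deterministic polynomial time.*

We prove the first statement here and the second in Section 4.2. For a nonnegative sequence $y=(y_s)_{s\ge0}$ define

$$\hat y_s=\sum_t 2^{-|s-t|}y_t.$$

Then $\sum_s\hat y_s\le3\sum_s y_s$ and $\hat y_{s'}\le 2^{|s-s'|}\hat y_s$. In particular, a bound of the form $O(\hat y_s)$ survives a shift by a constant number of scales.

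**Lemma 2** *A row has no more slabs than ticks. For any decomposition of the row and any $P,Q\ge1$, the number of slabs with thickness at least $P$ and top less than $Q$ is at most $2\sum\min(1,b/P)$, where the sum is over the vectors of height $b<Q$.*

**Proof**: Call a position in $[0,n+1]$ *low* if its entry is less than $Q$, and call two consecutive low positions a *gap*. Let $[\ell,r)$ be one of the slabs being counted. It contains a low position, and both $\ell-1$ and $r$ are low. Map the slab to the gap that starts at $\ell-1$ if $a_{\ell-1}\ge a_r$, and to the gap that finishes at $r$ otherwise.

The smaller entry of this gap is $\alpha$, and the larger is at least $\alpha+P$. The slab is the maximal run of entries above $\alpha$ that contains the larger one. So the map is injective. For $P=1$ and $Q>h$ it maps slabs to ticks, which proves the first claim.

Consider a gap in the image. The vectors that contain exactly one of its two positions have heights below $Q$, and these heights sum to at least $P$. They therefore contribute at least 1 to $\sum\min(1,b/P)$. Each vector is counted for at most two gaps. $\square$

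**Lemma 3** $\Lambda(B)\le36\,Opt(B)$.

**Proof**: Let $k_t$ be the number of weights of scale $t$ in an optimal plan. We show that $x_s=12\hat k_s$ is feasible. Fix a row $A$ and the decomposition that the plan induces on it.

Apply Lemma 2 with $P=2^p$ and $Q=2^{q+1}$. The number of slabs whose allowed scales all lie in $[p,q]$ is at most

$$2\sum_{t=p}^q k_t+2\sum_{t<p}2^{t+1-p}k_t\le4\sum_{s=p}^q\hat k_s.$$

The allowed sets are intervals, so these inequalities imply Hall's condition. Hence the slabs can be assigned fractionally with load at most $4\hat k_s$ on each scale $s$.

Next consider a tick $j$ of scale $\sigma$. Let $t$ be the largest scale of a vector that begins or ends at $j$.

If $t\ge\sigma+2$, assign $j$ to scale $t-1$. Here $\min(b_j,e_j)\ge2^t-|\Delta_j|\ge2^{t-1}$, so by (1) these prices total at most $B-c(A)$. Scale $s$ receives at most $2k_{s+1}\le4\hat k_s$ such ticks.

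Otherwise assign $j$ to scale $\sigma$. The vectors with an endpoint at $j$ have scale at most $\sigma+1$ and total height at least $2^\sigma$. So scale $s$ receives at most

$$2\sum_{t\le s+1}k_t\min(1,2^{t+1-s})\le4\hat k_s$$

such ticks. The three loads add up to at most $12\hat k_s$. $\square$

## 3 Decomposing a single row

An assignment of the items of one row can be turned into a decomposition with about the same number of vectors at each scale.

**Theorem 4** *Suppose that the items of a row $A$ are assigned integrally, with $y_s$ items at scale $s$ and total price $\pi$. Then we can find in polynomial time a decomposition of $A$ that has total height at most $c(A)+\pi$ and $O(\hat y_s)$ vectors of scale $s$, for every $s$.*

We first use the slabs to obtain the right scales, ignoring the total height. We then use the ticks to repair the total height.

### 3.1 Layers

A *piece* of a vector is a maximal interval on which it is constant and nonzero. A vector has no more pieces than ticks. A *layering* of $A$ is a sum $A=\sum_sK_s$ of integer vectors in which every nonzero entry of $K_s$ lies in $[2^{s-1},8\cdot2^s)$.

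**Lemma 5** *Under the assumptions of Theorem 4, we can find a layering of $A$ in which $K_s$ has $O(\hat y_s)$ ticks and entries below $7\cdot2^s$.*

**Proof**: *Initial layers.* Move each slab from its assigned scale $r$ to layer $\max(r-5,0)$. Let $n_s$ be the number of slabs in layer $s$, and let $F_s$ be the sum of their interval vectors. Then $\hat n_s\le32\hat y_s$ and $c(F_s)\le 2^{s+6}n_s$. Moreover,

$$s\ge1\text{ and }F_s(j)>0\quad\Longrightarrow\quad a_j\ge2^{s+5}.\tag{2}$$

*Carrying.* Let $G$ be a nonnegative integer vector and $q$ a positive integer. For an offset $o\in\{q,\dots,2q-1\}$ put

$$G^o(j)=q\cdot|\{i\ge1:G(j)\ge o+iq\}|.$$

Then $0\le G-G^o<3q$, and $G-G^o\ge q$ wherever $G^o>0$. If $\{j:G(j)\ge t\}$ has $r_t$ maximal runs, then $c(G)=\sum_{t\ge1}r_t$ and $c(G^o)=q\sum_{i\ge1}r_{o+iq}$. Averaging over $o$ shows that $c(G^o)\le c(G)$ for some offset. Each entry changes at most once as $o$ increases, so we need to try at most $n+1$ offsets.

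Start with $C_0=0$. For $s=0,\dots,L$, apply this operation to $G=F_s+C_s$ with $q=2^{s+1}$. Call the result $C_{s+1}$, and put $H_s=F_s+C_s-C_{s+1}$. The entries of $C_{L+1}$ are multiples of $2^{L+1}$ that do not exceed $h$, so they vanish. Hence $A=\sum_sH_s$, with $0\le H_s<6\cdot2^s$.

Since $c$ is subadditive, $c(C_s)\le\sum_{t<s}2^{t+6}n_t$. Every tick of $C_s$ has size at least $2^s$, so $C_s$ has at most $2c(C_s)/2^s\le128\hat n_s$ ticks. It follows that $H_s$ has $O(\hat y_s)$ ticks.

*Thin entries.* Call layer $s$ *thick* at $j$ if $H_s(j)\ge2^s$, and *thin* at $j$ if $0<H_s(j)<2^s$. We claim that if layer $s$ is thin at $j$, then some layer $t\ge s+2$ is thick at $j$.

Thinness forces $s\ge1$ and $C_{s+1}(j)=0$. Then $C_s(j)=0$ too, because it is a multiple of $2^s$. So $F_s(j)>0$, and (2) gives $2^s\le a_j/32$. This applies to every layer that is thin at $j$, so these layers contribute less than $a_j/16$ together. The layers up to $s+1$ contribute less than $24\cdot2^s\le3a_j/4$. Some other layer must contribute the rest, which proves the claim.

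*Choosing lenders.* Thin layers will borrow from thick ones. For $s=L,\dots,0$ we build a family $\mathcal P_s$ of intervals that partitions the positions where some layer $t\ge s$ is thick. Start with $\mathcal P_{L+1}=\emptyset$.

Let $R$ be a thick piece of $H_s$. Its *core* is what remains of $R$ after removing the members of $\mathcal P_{s+1}$ that are not contained in $R$. Any such member that meets $R$ covers an end of $R$, so the core is an interval. Let $\mathcal P_s$ consist of the nonempty cores in layer $s$, together with the members of $\mathcal P_{s+1}$ that are not contained in a thick piece of $H_s$. These intervals are disjoint, and each discarded member lies inside a new core. So $\mathcal P_s$ is the required partition. Every member is a core in some layer $t\ge s$.

*Borrowing.* For each $r$, take the members of $\mathcal P_{r+2}$ that contain a position where $H_r$ is thin. On the whole of each such member, transfer $2^r$ from its own layer to layer $r$. Let $Y_r$ be the union of these members. By the claim, $Y_r$ contains every position where $H_r$ is thin. Let $K_s$ be the layers after all transfers.

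A core in layer $s$ gives away at most $\sum_{r\le s-2}2^r<2^{s-1}$, and layer $s$ receives exactly $2^s$ on $Y_s$. So the nonzero entries of $K_s$ lie in $[2^{s-1},7\cdot2^s)$. New ticks in layer $s$ occur only at the ends of its cores and of the maximal runs of $Y_s$. Each such run contains a thin piece of $H_s$. Thus there are at most two new ticks for each piece of $H_s$. $\square$

### 3.2 Canonical decompositions

Lemma 2 of [2] makes a decomposition canonical without increasing the number of vectors, but it does not control their heights. We need a version that does.

**Lemma 6** *Suppose that, for every $s$, a row $A$ has at most $2y_s$ ticks of scale $s$ and a given layering of $A$ has $O(\hat y_s)$ pieces in layer $s$. Then we can find a canonical decomposition of $A$ with $O(\hat y_s)$ vectors of each scale $s$.*

**Proof**: *Removing the middles.* Call a tick *$s$-large* if its size in $A$ is at least $32\cdot2^s$. Let $[\ell,r)$ be a piece in layer $s$. Let $e$ be the first $s$-large uptick with $\ell<e<r$, or $e=r$ if there is none. Let $f$ be the last $s$-large downtick with $e<f<r$, or $f=e$ if there is none. Cut the piece into a *left stub* $[\ell,e)$, a *middle* $[e,f)$ and a *right stub* $[f,r)$, discarding empty parts.

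Say that $j$ is *inside* $[\ell',r')$ if $\ell'<j<r'$. A left stub in layer $s$ has no $s$-large uptick inside it, and a right stub has no $s$-large downtick inside it.

Every middle begins at an uptick and ends at a downtick, and we put it in the decomposition. Let $A'$ be the sum of the stubs. A tick $j$ is an endpoint of at most one middle per layer, and only in layers with $2^s\le|\Delta_j|/32$. These middles have total height less than $|\Delta_j|/2$. So $A'$ has the same upticks and downticks as $A$, and each keeps more than half its size. In particular, $A'$ has $O(y_s+y_{s+1})$ ticks of scale $s$. It remains to decompose $A'$.

*The sweep.* Partition the real interval $[0,c(A')]$ into consecutive *segments*, one for each uptick of $A'$ in order, with length equal to its size. Partition it again for the downticks. When the segments of an uptick $u$ and a downtick $d$ overlap in positive length $b$, call their intersection the *cell* $(u,d)$. We have $u<d$. Otherwise $a'_d\ge0$ would place the segment of $d$ entirely before that of $u$. The vectors $(u,d,b)$ thus form a canonical decomposition of $A'$.

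Call a cell *whole* if it equals one of its two segments, and *partial* otherwise. A partial cell is the last cell of one of its segments and the first cell of the other. So each segment has at most two partial cells.

Call a partial cell of length $b$ *paid* if one of its segments satisfies one of the following conditions.

1. The segment has length at most $200b$.
2. The whole cells of length at most $200b$ in the segment have total length at least $b$.

The length of a whole cell is the size of a tick, so there are $O(\hat y_s)$ whole cells of scale $s$. The same bound holds for cells paid by condition 1, since each tick pays for at most two, both within a constant factor of its size. Each whole cell takes part in condition 2 at most four times. Hence the number of cells of scale $s$ paid by that condition is

$$O\Big(\sum_{t\le s+9}2^{t-s}(y_t+y_{t+1})\Big)=O(\hat y_s).$$

*Exchanges.* Let $(u,d)$ be an unpaid partial cell of length $b$. Walk from it through the segment of $u$, skipping whole cells of length at most $200b$. The skipped length is less than $b$, so the walk stops at another cell $(u,d')$. This is either a whole cell longer than $200b$, or the other partial cell of the segment. In the second case it fills all but less than $2b$ of the segment, so it is paid and longer than $198b$. Find $(u',d)$ in the segment of $d$ in the same way. Call these two cells the *donors* of $(u,d)$.

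Suppose that $u'<d'$. Let $\tau$ be one eighth of the length of the shorter donor, rounded down, so that $\tau\ge b$. Lower the vectors of both donors by $\tau$, raise the vector of $(u,d)$ by $\tau$, and add the vector $(u',d',\tau)$. The total height at each of the four ticks is unchanged, so the result is again a canonical decomposition of $A'$.

Perform all such exchanges together. A cell is a donor at most four times, so it keeps at least half its height. The heights $b+\tau$ and $\tau$ are within a constant factor of the shorter donor, which is whole or paid. So all vectors considered so far obey the bound $O(\hat y_s)$.

*The remaining cells.* Call an unpaid partial cell *bad* if $d'<u'$. If $(u,d)$ is the first cell of $u$ and the last cell of $d$, then $u'<u<d<d'$. Hence a bad cell is the last cell of $u$ and the first cell of $d$, and

$$u<d'<u'<d.$$

Consider the entry $a'_{d'}$. The downticks up to $d'$ fill the line up to the right end of the donor $(u,d')$. The upticks before $d'$ fill it at least up to the right end of the bad cell, and at most up to the left end of the donor $(u',d)$. Each walk skipped less than $b$, so

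$$b\le a'_{d'}<3b.$$

Charge the bad cell to the stub that contains position $d'$ and lies in the highest layer, say layer $s$. Since $2^{s-1}\le a'_{d'}<16\cdot2^s$, we have $b/16<2^s<6b$. The ticks $u$ and $d$ are larger than $200b$, so both are $s$-large.

No stub is charged twice. Suppose that $(u_1,d_1)$ and a later bad cell $(u_2,d_2)$ are charged to the same stub. Both are first cells of their downticks, so $(u_2,d_2)$ comes after the donor $(u_1',d_1)$. Both are last cells of their upticks, so the donor $(u_2,d_2')$ comes after $(u_1,d_1)$. Therefore

$$d_1'<u_1'\le u_2<d_2'\qquad\text{and}\qquad d_1'<d_1\le d_2'.$$

The stub contains positions $d_1'$ and $d_2'$. So it has both the $s$-large uptick $u_2$ and the $s$-large downtick $d_1$ inside it, which is impossible.

Layer $s$ has $O(\hat y_s)$ stubs, and the scale of a bad cell is within a constant of the layer charged. So the bad cells also obey the bound. $\square$

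**Proof of Theorem 4**: Take the layering of Lemma 5. For each tick $j$ assigned to a scale $s$ above its own, insert a new position between $j-1$ and $j$ with entry $\max(a_{j-1},a_j)+2^s$. This replaces the tick by two ticks, of sizes $2^s$ and $2^s+|\Delta_j|$, both of scale $s$. The resulting row $A^+$ has at most $2y_s$ ticks of scale $s$, and $c(A^+)=c(A)+\pi$.

At the new position, copy the layer entries of the higher neighbor and add $2^s$ in layer $s$. This gives a layering of $A^+$ with $O(\hat y_s)$ pieces in layer $s$. Lemma 6 yields a decomposition of $A^+$ of total height $c(A)+\pi$. Deleting the inserted positions gives the required decomposition of $A$. Every step takes polynomial time. $\square$

## 4 Approximating the multileaf setup time

After Theorem 4 the rows obey a common bound at every scale, but their heights are still different numbers. We now cut these heights into a common multiset of weights.

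### 4.1 Common weights for all rows

All multisets in this subsection consist of positive integers. We say that $W$ *covers* $X$ if the elements of $X$ are sums of pairwise disjoint sub-multisets of $W$. The next three lemmas construct both $W$ and the coverings in polynomial time.

**Lemma 7** *Let $N\ge4$, and let $x_0,\dots,x_M$ be integers in $[0,N]$. There is a multiset $W$ that covers every multiset of at most $N$ numbers below $2^{M+1}$ with at most $x_s$ numbers of each scale $s$. Its size is $O(\sum_sx_s+N+NM/\log N)$, its elements are below $2^{M+1}$, and its sum is at most $256N2^M$.*

**Proof**: Let $p=\lfloor\frac12\log N\rfloor$. We first cut each number into parts with few significant bits. Let $w$ have scale $s$, and put $\lambda=\max(0,\lfloor(s-3)/p\rfloor)$. For $i=1,\dots,\lambda$, cut off the unique integer in $[2^{ip},2^{ip+1})$ that leaves a multiple of $2^{ip}$. These parts total less than $2^{s-1}$. So the last remaining part has scale $s$ or $s-1$. It is divisible by $2^{\lambda p}$, where $\lambda p\ge s-p-2$.

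Every part of scale $r$ is therefore a multiple of $g_r=2^{\max(0,r-p-2)}$. The number of parts of scale $r$ is at most $x'_r$, defined as $x_r+x_{r+1}$, plus $N$ if $p$ divides $r$. Here $x_{M+1}=0$. Note that $x'_r\le3N$.

Fix $r$ and put $q=2^r/g_r\le4\sqrt N$. For each $i=1,\dots,2q-1$, put $\lceil8x'_r/q\rceil+1$ copies of $ig_r$ in $W$. We use these copies to form the parts of scale $r$ one at a time. Such a part equals $dg_r$ with $q\le d<2q$. If $q=1$, it takes a single copy.

Otherwise call a value *scarce* if at most one copy of it remains. Fewer than $2x'_r$ copies have been used so far, so fewer than $q/4$ values are scarce. They exclude fewer than $q/2\le q-1$ of the splittings

$$dg_r=ig_r+(d-i)g_r,\qquad 1\le i\le q-1.$$

So the part can be formed from two available copies.

Scale $r$ contributes at most $16x'_r+4q\le64N$ elements, each below $2^{r+1}$. Summing over $r$ gives both bounds, since $\sqrt N=O(N/\log N)$. $\square$

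Weights that a row leaves unused still cost beam-on time. The next two lemmas remove this waste. The first is a form of binary splitting.

**Lemma 8** *Let $X_1,\dots,X_m$ each have sum $T$ and at most $N$ elements. Some multiset of sum $T$ and size at most $N(1+\log T)$ covers all of them.*

**Proof**: At stage $s=0,\dots,\sigma(T)$, all remaining numbers are multiples of $2^s$ and the remaining sums are equal. Let $o_i$ be the number of odd multiples in $X_i$, and let $o=\max_io_i$. The $o_i$ have the same parity.

Add $o$ copies of $2^s$ to the output. In $X_i$, subtract one copy from each odd multiple. Subtract the other $o-o_i$ copies in pairs from numbers that are still positive. This is possible because the common sum was at least $o2^s$. All numbers are now multiples of $2^{s+1}$. After the last stage they are zero. $\square$

**Lemma 9** *Let $N\ge2$. Let $X_1,\dots,X_m$ each have sum $T$, at most $N$ elements, and at most $x_s$ elements of each scale $s$. Some multiset of sum exactly $T$ and size $O(\sum_sx_s+N+N\log T/\log N)$ covers all of them.*

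**Proof**: We may take the $x_s$ to be integers not exceeding $N$. If $N\le3$, use Lemma 8. If $T<2^{14}N$, use $T$ ones. Otherwise let $G$ be the largest power of two with $4NG\le T$. Put $g=G/2^{11}$, which is an integer, and $N'=\lceil N/2\rceil$.

Split each element $w$ into a *fine* and a *coarse* part. If $w<2g$, all of it is fine. Otherwise its fine part is the number in $[g,2g)$ congruent to $w$ modulo $g$. Apply Lemma 7 with $M=\log g$, using the bound $x_s$ for $s<M$ and the bound $N$ for $s=M$. This gives a multiset $F$, of sum at most $256Ng$, that covers the fine parts of every $X_i$.

The coarse parts of $X_i$ are multiples of $g$, and their total is between $T-2Ng$ and $T$. From them we can cut at least $(T-2Ng-NG)/G\ge N$ *blocks* of size $G$. Reserve $N'$ blocks, and cut the rest of the coarse parts into $u_i$ copies of $g$. Let $u=\max_iu_i$. Then $u\le T/g=O(N)$ and $u-u_i\le2N$.

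Let $W_0$ consist of $F$ and $u$ copies of $g$. It covers everything in $X_i$ except the reserved blocks. The elements of $W_0$ that $X_i$ has not used are each below $2g$, and they total at most $258Ng$. Place them one at a time in the least loaded reserved block. No block receives more than

$$258Ng/N'+2g\le518g<G/2.$$

Now every $X_i$ has used all of $W_0$. What remains of it is $N'$ numbers in $(G/2,G]$, and their sum does not depend on $i$. Recurse on these numbers. They occupy two scales, so the new bounds $x_s$ sum to $2N'$.

The first round adds $O(\sum_sx_s+N+N\log T/\log N)$ elements. A later round with parameter $N_t\ge2$ adds $O(N_t+N_t\log T/\log N_t)$. Since $N_t\le(2/3)^tN$, we have $\sum_tN_t=O(N)$. Separating the terms with $N_t\ge\sqrt N$ from the others gives $\sum_tN_t/\log N_t=O(N/\log N)$. $\square$

### 4.2 The algorithm

**Proof of Theorem 1**: By Lemma 3, only the second statement remains.

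Solve the linear program and round each $x_s$ up to an integer. Now $\sum_sx_s\le\Lambda(B)+L+1$. For each row $A$, find a cheapest assignment of its items with capacities $x_s$. This is a minimum cost flow problem with integer capacities. So it has an integral solution of price at most $B-c(A)$.

Apply Theorem 4 to each row. The resulting decomposition has total height at most $B$ and $O(\hat x_s)$ vectors of scale $s$. By Lemma 2 a row has at most $2z$ items, so the decomposition has $O(z)$ vectors in all.

Let $T\le B$ be the largest total height of a row, and note that $T=O(zh)$. Let $X_i$ be the multiset of heights in row $i$. If its sum is below $T$, add one dummy element to make up the difference. Apply Lemma 9 with $N=\Theta(z)$ and the bounds $O(\hat x_s)+1$ for $s\le\sigma(T)$. It gives a multiset $W$ of sum $T$ and size

$$O\Big(\Lambda(B)+\log(zh)+z+\frac{z\log(zh)}{\log z}\Big)=O\Big(\Lambda(B)+\frac{z\log h}{\log z}\Big).$$

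Form a shape matrix for each $w\in W$. Its row $i$ exposes the interval whose height $w$ helps to form, and is zero if $w$ goes to the dummy element. These matrices, with weights $W$, sum to $\mathcal I$. $\square$

Since $z\le2k$ implies $z/\log z=O(k/\log2k)$, we obtain the main result.

**Theorem 10** *For any intensity matrix and any $B\ge B^*$, we can find in deterministic polynomial time a plan with beam-on time at most $B$ and setup time $O(k(1+\log h/\log2k))$, where $k=Opt(B)$. If $h\le(2k)^\gamma$, and in particular if $h\le z^\gamma$, the approximation ratio is $O(1+\gamma)$.*

We can also approximate the entire trade-off between the two times.

**Corollary 11** *In polynomial time we can compute a list of plans with the following property. For every plan, with beam-on time $B$ and setup time $k$, the list contains a plan with beam-on time at most $B$ and setup time $O(k(1+\log h/\log2k))$.*

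**Proof**: The function $\Lambda$ is nonincreasing, and it is constant for $B\ge B^*+zh$. Also $\Lambda(B^*)\le2mz$. For each integer $\lambda\le2mz$, use binary search to find the least integer $B_\lambda\ge B^*$ with $\Lambda(B_\lambda)\le\lambda$, if there is one. Apply Theorem 1 with budget $B_\lambda$.

Given a plan with times $B$ and $k$, take $\lambda=\lceil\Lambda(B)\rceil$. Then $B_\lambda\le B$ and $\lambda\le36k$. $\square$

For any nonnegative linear combination of the two times, the best plan on this list is therefore within $O(1+\log h/\log2k)$ of optimal. Here $k$ is the setup time of an optimal plan.

### 4.3 Large intensities

The following results make no assumption relating $h$ to the optimum. They are proved in the Appendix.

**Theorem 12** *Let $k=Opt(\infty)$. In deterministic polynomial time we can find a plan with beam-on time $B^*$ and setup time $O(k^4\log^22k)$.*

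This plan meets every budget. So for $k=Opt(B)$, the better of Theorems 10 and 12 has ratio

$$O\Big(\min\Big\{k^3\log^22k,\ 1+\frac{\log h}{\log2k}\Big\}\Big).$$

Comparing $k$ with $(\log h)^{1/4}$ shows that, as $h$ grows, this is $O(\log h/\log\log h)$ uniformly in $k$.

**Theorem 13** *Let $k=Opt(\infty)$, and fix an integer $\gamma\ge1$. In polynomial time we can find a plan with setup time $O(\gamma k)$ for a matrix $\mathcal I'$ with $0\le\mathcal I-\mathcal I'<h/k^\gamma$ in every entry.*

The last result is a smoothed guarantee in the spirit of Spielman and Teng [13].

**Theorem 14** *Let $2\le\eta\le h$ be integers. Take any matrix with entries in $\{0,\dots,h\}$, and add to each entry an independent uniform element of $\{0,\dots,\eta-1\}$. There is a polynomial time algorithm that, with probability at least $1-\eta^{-mn/2}$, has ratio $O(\log h/\log\eta)$ on the resulting matrix for every budget.*

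## 5 Conclusions and open problems

We have shown that the multileaf setup time of an unconstrained collimator can be approximated within a constant factor, under any beam-on budget, when the intensities are polynomial in the optimum. In this range the same holds for the total treatment time.

The second term in Theorem 1 cannot be dropped, as Appendix B shows. We have not proved that every polynomial time algorithm must lose a factor of order $\log h/\log2k$. Other open problems are to obtain small constants, and to handle setup times that depend on how far the leaves travel.

# Appendix

## A A ratio independent of the intensities

We use the simultaneous approximation algorithm of Lenstra, Lenstra and Lovász [9]. Given rationals $\alpha_1,\dots,\alpha_d$ and $0<\epsilon<1$, it finds in polynomial time an integer $q$ with $1\le q\le2^{d(d+1)/4}\epsilon^{-d}$ such that every $q\alpha_i$ is within $\epsilon$ of an integer. Applying it repeatedly to split a vector into short integer vectors is an idea of Frank and Tardos [7]. We keep $d$ small by the standard device of a set with distinct subset sums (see [12]).

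**Lemma 15** *Suppose we are given $k\ge2$ and a nonnegative rational vector $\xi$. Suppose that $\xi$ lies in the column space $V$ of an unknown integer matrix with $k$ columns and entries of absolute value at most $4k$. In time polynomial in $k$ and the size of $\xi$, we can write $\xi=\sum_tg_tv_t$ with at most $k$ terms. Each $g_t$ is a positive rational, and each $v_t\in V$ is a nonnegative integer vector with entries at most $2^{O(k^2\log^2k)}$.*

**Proof**: Any $d$ coordinates of a vector in $V$ have at most $(8kd+1)^k$ different subset sums. If these sums are all distinct, then $2^d\le(8kd+1)^k$, so $d\le d_0$ for some $d_0=O(k\log k)$. By Cramer's rule, $V^\perp$ is spanned by integer vectors of $\ell_1$ norm at most $H=(k+1)!\,(4k)^k$. Put $\epsilon=1/(4Hd_0)$.

Assume $\xi\ne0$, and let $\alpha=\xi/\|\xi\|_\infty$. Maintain a set $Y$ of coordinates of $\alpha$ with distinct subset sums, starting with one largest coordinate. Apply [9] to $Y$ to obtain $q$. If some $q\alpha_i$ is farther than $d_0\epsilon$ from every integer, then $\alpha_i$ is not a combination of $Y$ with coefficients in $\{-1,0,1\}$. Add it to $Y$, which keeps the subset sums distinct, and repeat.

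After at most $d_0$ repetitions, $q\alpha$ is within $d_0\epsilon$ of an integer vector $v$ in every coordinate. This vector is nonnegative and vanishes wherever $\xi$ does. Its largest entry is $q$, and $1\le q\le2^{O(k^2\log^2k)}$. For each of the spanning vectors $b$ of $V^\perp$, the integer $b\cdot v$ has absolute value at most $Hd_0\epsilon<1$. Hence $v\in V$.

Let $g=\min\{\xi_i/v_i:v_i>0\}$. Replace $\xi$ by $\xi-gv$ and continue. The new vector is nonnegative, lies in $V$ and has an additional zero. The subspace of $V$ that vanishes on the zeros of $\xi$ loses a dimension, since it no longer contains the old $\xi$. So there are at most $k$ rounds. Each round multiplies the common denominator by an entry of $v$, so all numbers have polynomial length. $\square$

**Proof of Theorem 12**: We may replace $k$ by $\max(k,2)$. Let $\xi$ list, for each row $A$, the thicknesses of its slabs and the dummy number $B^*-c(A)$.

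A thickness is the difference of two entries. It is therefore a combination of the weights of an optimal plan with coefficients in $\{-1,0,1\}$. Fix a row $A^*$ with $c(A^*)=B^*$. Express the dummy number of $A$ as the sum of these combinations for $A^*$ minus their sum for $A$. Its coefficients are at most $2z\le4k$ in absolute value. So Lemma 15 applies. By construction, in every vector of $V$ the coordinates belonging to each row have the same sum.

Apply Lemma 8 to each $v_t$, ignoring zero coordinates, and multiply the resulting weights by $g_t$. Each $v_t$ needs $O(zk^2\log^2k)$ weights. Together they give a decomposition of $\mathcal I$ with $K=O(k^4\log^2k)$ rational weights of sum $B^*$.

Round these weights down. The loss in their sum is an integer $\phi\le K$. The undelivered matrix is integral and nonnegative, and each of its rows has $c\le\phi$. It can therefore be delivered with at most $\phi$ unit weights.

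The algorithm does not know $k$, so it tries $k=2,3,\dots,mn+1$. It abandons a trial if a bound from Lemma 15 or its proof is exceeded, or if the row sums of some $v_t$ differ. The first successful trial comes no later than the true value. $\square$

## B Rounded and perturbed matrices

**Proof of Theorem 13**: Let $K$ be the setup time obtained from Theorem 12. Then $K\ge k$ and $\log K=O(\log2k)$. Put $\delta=\lceil h/K^\gamma\rceil$, $\mathcal J=\lfloor\mathcal I/\delta\rfloor$ and $\mathcal I'=\delta\mathcal J$. The underdose is at most $\delta-1<h/k^\gamma$.

Let $\sum_tw_tS_t$ be an optimal plan for $\mathcal I$. Then

$$\mathcal J=\sum_t\lfloor w_t/\delta\rfloor S_t+E,\qquad E=\Big\lfloor\frac1\delta\sum_t(w_t\bmod\delta)S_t\Big\rfloor.$$

In any row of $E$, the size of an uptick is at most the number of intervals that begin there. So $E$ can be delivered with $k$ unit weights, and $\mathcal J$ has a plan with setup time at most $2k$.

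The entries of $\mathcal J$ are at most $K^\gamma$, and its rows have at most $2k$ ticks. Theorem 1 gives a plan for $\mathcal J$ with setup time $O(k+\gamma k\log K/\log2k)=O(\gamma k)$. Multiply its weights by $\delta$. $\square$

**Proof of Theorem 14**: We return the better of two plans. The first is that of Theorem 1. For the second, lay the slab thicknesses of each row end to end, starting from 0, and cut $[0,B^*]$ at all the points obtained. The resulting lengths cover the slabs of every row. This gives beam-on time $B^*$ and setup time at most $m(n+1)$.

The perturbed entries are below $2h$. At most $(2h(n+1)^{2m})^k$ such matrices have a plan with setup time at most $k$, and each occurs with probability at most $\eta^{-mn}$. So with probability at least $1-\eta^{-mn/2}$, every plan has setup time greater than

$$k_0=\frac{mn\log\eta}{2\,(\log2h+2m\log(n+1))}.$$

If $\log2h\le m\log(n+1)$, then $k_0\ge n\log\eta/(6\log(n+1))$. The first plan has setup time $O(Opt(B)+n\log h/\log(n+1))$, which gives the claimed ratio. Otherwise $k_0\ge mn\log\eta/(6\log2h)$, and the second plan gives it. $\square$

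The same count shows that the second term of Theorem 1 is needed. Let $h$ be a power of two and $m\ge\log2h$. Perturb the matrix whose entries all equal $h$, using $\eta=h$. Every item can be assigned to scale $\log h$, so $\Lambda(\infty)\le2(n+1)$. Yet with high probability $Opt(\infty)=\Omega(n\log h/\log(n+1))$.
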